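# Learning a dynamical system under unknown dependent noise: a sharp threshold at the Lyapunov exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** A deterministic orbit is often recorded with measurement errors that are serially dependent and have an unknown law. We determine when the underlying map can be learned from one such record. Suppose that the $k$-th iterate of the map expands distances by $O(e^{\lambda k})$, and that the noise has variance at most $\sigma^2$ and strong mixing coefficients $O(\exp(-e^{\gamma k}))$. If $\gamma>\lambda$, a minimum distance estimator recovers the map to any fixed accuracy from $\exp\{O((\log\sigma)^{\gamma/(\gamma-\lambda)})\}$ observations. For a dense set of values of $\lambda$, in a suitable dimension, this is optimal up to the constant in the exponent, and no number of observations suffices when $\gamma\le\lambda$. The same bounds hold for testing whether a deterministic component is present. For $C^1$ maps, identifiability holds as soon as the top Lyapunov exponent is smaller than $\gamma$, and the logistic map shows that it can fail at equality. No hyperbolicity is assumed.

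## 1 Introduction

Statistical guarantees for deterministic dynamical systems are available in several settings; see [12], [16] for nonparametric estimation of the map from exactly observed states, [13], [19] for parametric models, [10], [11] for denoising, and [14] for a survey. In these works the measurement errors are typically absent or independent. Real instruments have memory, and their errors may include the output of other unmodelled systems. The record is then a sum of two dependent processes, both with unknown laws. Telling them apart is the long-standing problem of distinguishing chaos from coloured noise, see [2], [18].

We study the model
$$X_{t+1}=T(X_t),\qquad Y_t=X_t+\xi_t,\qquad t\in\mathbb Z,\tag{1.1}$$
where $(X_t)$ is a stationary orbit in $\mathbb R^d$ with marginal law $\mu$, and $(\xi_t)$ is a centered, stationary, strongly mixing process independent of $(X_t)$. The map $T$, the measure $\mu$ and the law of the noise are unknown. The goal is to estimate $T$ from $Y_1,\dots,Y_n$.

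Few results bear on this question. Lalley and Nobel [11] prove that denoising is often impossible even with independent errors, and ask whether estimation may still be possible. Steinwart and Anghel [17] treat (1.1) with unknown, bounded, strongly mixing noise. They show that support vector machines learn the best forecast of $Y_{t+1}$ from $Y_t$; see [6] for rates in a related setting. That forecast differs from $T$, and they point out that it is unclear how to adapt existing map estimators to observational noise. The closest results are those of Gassiat, Le Corff and Lehéricy [4], [5], who identify the law of a signal without knowing that of the noise. They need the noise to split into two exactly independent blocks, which in (1.1) covers finitely dependent errors. To our knowledge, it was not known which mixing rates allow $T$ to be recovered.

We show that the answer is set by the expansion rate $\lambda$ of the map. Write the mixing coefficients of the noise as $\exp(-e^{\gamma k})$ and its standard deviation as $\sigma$. The contributions are as follows.

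1. **Upper bound.** If $\gamma>\lambda$, then $T$ can be learned from $n$ observations with $\log n\lesssim(\log\sigma)^{\gamma/(\gamma-\lambda)}$ (Theorem 3.1). The noise needs only a finite variance.
2. **Matching lower bound.** For $\lambda=(\log m)/b$ with integers $m\ge2$, $b\ge1$, and $d\ge2b$, this order is necessary, and $T$ is not identifiable when $\gamma\le\lambda$ (Theorem 4.1). This holds even for $\psi$-mixing noise with a known marginal law.
3. **Lyapunov exponent.** For the identifiability of a $C^1$ map, $\lambda$ may be replaced by the top Lyapunov exponent of $\mu$ (Theorem 3.2).

The threshold has a simple heuristic explanation. The state $X_k$ is a function of $X_0$ that varies on the scale $e^{-\lambda k}$, so its dependence on $X_0$ appears in moments of order about $e^{\lambda k}$. The noise attenuates such a moment by about $\sigma^{-e^{\lambda k}}$. The signal can be recognized once this quantity exceeds the dependence left in the noise at lag $k$.

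Section 2 gives the framework. Sections 3 and 4 state the upper and lower bounds. Section 5 discusses examples, Section 6 concludes, and Section 7 contains the proofs.

## 2 Observational noise framework

### 2.1 Some notations

- $|\cdot|$ is the Euclidean norm on $\mathbb R^l$ or $\mathbb C^l$, and $\langle z,x\rangle=\sum_i z_ix_i$. The closed unit ball of $\mathbb R^d$ is $\mathbb B$.
- $\|g\|_{1,\mu}=\int|g|\,d\mu$, and $\mathcal W_1(\mu,\tilde\mu)$ is the supremum of $\int g\,d(\mu-\tilde\mu)$ over 1-Lipschitz functions $g$.
- The mixing coefficients of the noise are
$$\alpha(k)=\sup|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|,\qquad \psi(k)=\sup\Big|\frac{\mathbb P(E\cap E')}{\mathbb P(E)\mathbb P(E')}-1\Big|,$$
where $E$ and $E'$ range over events of positive probability determined by $(\xi_t)_{t\le0}$ and $(\xi_t)_{t\ge k}$ respectively. Thus $\alpha(k)\le\psi(k)$; see [3].

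### 2.2 Some assumptions

Fix $d\ge1$, $A\ge1$, $\lambda\ge0$, $\gamma>0$ and $\sigma\ge2$.

**(A1)** The orbit takes values in a compact set $\Lambda\subset\mathbb B$ with $T(\Lambda)\subset\Lambda$, and $T^k$ is $Ae^{\lambda k}$-Lipschitz on $\Lambda$ for every $k\ge1$.

**(A2)** For every 1-Lipschitz $g:\Lambda\to\mathbb R$ and every $n$, $\operatorname{Var}\big(n^{-1}\sum_{t=1}^ng(X_t)\big)\le A/n$.

**(A3)** The noise is stationary, centered and independent of $(X_t)$. It satisfies $\mathbb E|\xi_0|^2\le\sigma^2$ and $\alpha(k)\le A\exp(-e^{\gamma k})$ for all $k\ge1$.

An $L$-Lipschitz map satisfies (A1) with $\lambda=\log\max(L,1)$. Condition (A2) follows from a summable decay of correlations, uniform over 1-Lipschitz observables; a condition of this type is used in [17]. Since the signal is normalized, $\sigma$ is a noise-to-signal ratio. We write $\mathcal M$ for the class of models (1.1) satisfying (A1)–(A3).

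### 2.3 Learning and detection

Let $\varepsilon\in(0,1]$. The *learning complexity* $n_L(\varepsilon,\sigma)$ is the least $n$ for which some estimator satisfies $\|\widehat T-T\|_{1,\mu}\le\varepsilon$ with probability at least $3/4$ in every model of $\mathcal M$.

Put $D(\mu)=\mathbb E|X_0-\mathbb EX_0|$. The *detection complexity* $n_D(\varepsilon,\sigma)$ is the least $n$ for which some test of $D(\mu)=0$ against $D(\mu)\ge\varepsilon$ has both error probabilities at most $1/4$ over $\mathcal M$. Under the null hypothesis, the record is a constant plus noise. Either complexity is infinite if no such $n$ exists.

## 3 Minimum distance estimator and error bounds

Fix a lag $k\ge1$ and set
$$\eta=\exp(-e^{\gamma k}),\qquad \mathcal D=\{x\in\mathbb R^{3d}:|x|\le1/(4\sigma)\},\qquad n'=n-k-1.$$
For $x\in\mathcal D$, define
$$\Theta(x)=\mathbb E\,e^{i\langle x,(Y_0,Y_k,Y_{k+1})\rangle},\qquad \widehat\Theta(x)=\frac1{n'}\sum_{t=1}^{n'}e^{i\langle x,(Y_t,Y_{t+k},Y_{t+k+1})\rangle}.$$
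Let $\mathcal G\subset\mathcal D$ be an $\eta/(12\sigma)$-net with at most $(7/\eta)^{3d}$ points. Fix a sequence of models in $\mathcal M$ whose vectors $(\Theta(x))_{x\in\mathcal G}$ are dense among those of $\mathcal M$. Select the first model of the sequence whose characteristic function $\tilde\Theta$ satisfies
$$\max_{x\in\mathcal G}|\tilde\Theta(x)-\widehat\Theta(x)|\le\eta/4,\tag{3.1}$$
or the first model if there is none. Let $\widehat\mu$ be its invariant measure, and let $\widehat T$ be an $Ae^\lambda$-Lipschitz extension of its map to $\mathbb R^d$, which exists by Kirszbraun's theorem.

### 3.1 Some preliminary results

We need a classical kind of bound for dividing by an analytic function that may have zeros.

**Lemma 3.1.** *Let $\phi$ and $G$ be holomorphic near the disc $|t|\le R$. Suppose that $\phi(0)=1$, and that $|\phi|\le e^R$ and $|\phi G|\le\beta$ on this disc. Then $|G(t)|\le\beta e^{2R}$ for $|t|\le R/2$.*

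The next proposition is the main tool. Its skeleton comes from [5]: cancel the noise in a ratio of transforms, show that a quotient has no zeros, and deduce that the quotient is trivial. The exact argument does not apply here, since the noise need not be independent at any lag. We make each step quantitative, with a cost that is linear in the Lipschitz constant up to a logarithm. This linear cost gives the sharp threshold.

**Proposition 3.1.** *There is $C_0=C_0(d,A)$ with the following property. Let $R\ge16$, $M\ge1$ and $k\ge1$ satisfy*
$$e^{\gamma k}\ge C_0R^2M\log(RM\sigma).\tag{3.2}$$
*Let $X,\tilde X$ be stationary $\mathbb B$-valued signals, observed with noises satisfying (A3). Suppose that*
$$\mathbb P\big((X_k,X_{k+1})\ne g(X_0)\big)\le e^{-4R}\tag{3.3}$$
*for some $M$-Lipschitz $g:\mathbb R^d\to\mathbb R^{2d}$, and likewise for $\tilde X$ with some $\tilde g$. If $\sup_{\mathcal D}|\Theta-\tilde\Theta|\le\eta$, then the laws of $(X_0,X_1)$ and $(\tilde X_0,\tilde X_1)$ are within $C_0R^{-1/(2d+3)}$ in $\mathcal W_1$.*

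### 3.2 Error bounds and identifiability

**Theorem 3.1.** *Let $\gamma>\lambda$. There is $C=C(d,A,\lambda,\gamma)$ such that the following holds for all $\varepsilon\in(0,1]$ and $\sigma\ge2$, with the lag $k$ given in (7.7). If*
$$\log n\ge C\big(\varepsilon^{-(6d+9)}\log\sigma\big)^{\gamma/(\gamma-\lambda)},\tag{3.4}$$
*then in every model of $\mathcal M$, with probability at least $1-n^{-1/2}$,*
$$\|\widehat T-T\|_{1,\mu}\le\varepsilon\qquad\text{and}\qquad\mathcal W_1(\widehat\mu,\mu)\le\varepsilon/5.$$
*Moreover, $n_L(\varepsilon,\sigma)\le n$ and $n_D(\varepsilon,\sigma)\le n$.*

For identifiability, only the expansion along typical orbits matters, and (A2) is not needed. Let $T:\mathbb R^d\to\mathbb R^d$ be $C^1$, and let $\mu$ be an ergodic invariant measure supported in $\mathbb B$. The top Lyapunov exponent $\chi(T,\mu)$ is the $\mu$-almost sure limit of $N^{-1}\log\|DT^N(x)\|$.

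**Theorem 3.2.** *Among the models (1.1) with $(T,\mu)$ as above, $\chi(T,\mu)<\gamma$, and noise satisfying (A3), the law of $(Y_t)$ determines $\mu$, the restriction of $T$ to the support of $\mu$, and the law of $(\xi_t)$.*

## 4 Noise that imitates chaos and lower bounds

### 4.1 Construction of the noise

In this section, $m\ge2$ and $b\ge1$ are integers and $\lambda=(\log m)/b$. On the torus $\mathbb T^b=(\mathbb R/2\pi\mathbb Z)^b$, consider
$$S(\vartheta^1,\dots,\vartheta^b)=(\vartheta^2,\dots,\vartheta^b,m\vartheta^1).$$
Let $(\vartheta_t)$ be the stationary orbit of $S$ with uniform marginal. Let $w:\mathbb T^b\to\mathbb B$ be a map each of whose coordinates has the form $a\cos(\vartheta^i+c)$ with $|a|\le1$. Let $(\zeta_t)$ be i.i.d., independent of $(\vartheta_t)$, with density
$$f(y)=\prod_{l=1}^d\frac1{\pi\tau\cosh(y_l/\tau)},\qquad\tau=\frac\sigma{2\sqrt d}.$$

It is well known that analytic observables of such toral maps have doubly exponentially decaying correlations. The next result shows that the noisy process $w(\vartheta_t)+\zeta_t$ is $\psi$-mixing at this speed, and that it is very close to a finitely dependent process.

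**Proposition 4.1.** *Let $c_0=(1-e^{-\lambda})/(4m)$. There is $\sigma_0=\sigma_0(m,b,d)$ such that, for $\sigma\ge\sigma_0$ and $P\in[1,\infty]$, there exists a stationary process $\xi^P$ with the following properties.*

1. *$\xi^\infty$ has the law of $(w(\vartheta_t)+\zeta_t)_t$. The law of $\xi_0^P$ does not depend on $P$, is centered, and satisfies $\mathbb E|\xi_0^P|^2\le\sigma^2$.*
2. *$\psi(k)\le\sigma^{-c_0e^{\lambda k}}$ for all $k\ge1$, and $\psi(k)=0$ when $e^{\lambda(k-1)}\ge P$.*
3. *The laws of $(\xi^P_t)_{t=1}^n$ and $(\xi^\infty_t)_{t=1}^n$ are within $n\sigma^{-c_0P}$ in total variation.*

### 4.2 Lower bounds

**Theorem 4.1.** *Let $\lambda=(\log m)/b$, $d\ge2b$, $A\ge\max(m,8\pi b)$, $\varepsilon<b^{-1/2}$ and $\sigma\ge\sigma_0$.*

1. *If $\gamma\le\lambda$, then $n_L(\varepsilon,\sigma)=n_D(\varepsilon,\sigma)=\infty$.*
2. *If $\gamma>\lambda$, then both complexities are at least $\frac14\exp\{e^{-\lambda}(c_0\log\sigma)^{\gamma/(\gamma-\lambda)}\}$.*

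Theorems 3.1 and 4.1 together give the exact order.

**Corollary 4.1.** *Under the conditions of Theorem 4.1, learning and detection are possible if and only if $\gamma>\lambda$. In that case, as $\sigma\to\infty$ with the other parameters fixed,*
$$\log n_L(\varepsilon,\sigma)\asymp\log n_D(\varepsilon,\sigma)\asymp(\log\sigma)^{\gamma/(\gamma-\lambda)}.$$

**Remark 4.1.** The numbers $(\log m)/b$ are dense in $(0,\infty)$, and $\mathcal M$ grows with $\lambda$. Hence, for every $\gamma<\lambda$, learning is impossible once $d$, $A$ and $\sigma$ are large enough.

**Remark 4.2.** Dividing the observations by $\sigma$ gives an equivalent form of the corollary. Under noise of unit variance, the smallest signal amplitude at which $n$ observations guarantee a fixed relative accuracy is $\exp\{-\Theta((\log n)^{1-\lambda/\gamma})\}$.

## 5 Some applications and examples

1. **Finitely dependent noise.** Such noise, for instance a finite moving average with finite variance, satisfies (A3) for every $\gamma$ with a suitable $A$. Theorem 3.1 then applies to every Lipschitz map satisfying (A2).

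2. **Geometrically mixing noise.** For large $\sigma$, the process $\xi^\infty$ satisfies any prescribed bound $\psi(k)\le\exp(-ck^a)$. No assumption of this kind makes $T$ identifiable.

   Under geometric mixing, boundedness of the noise, as assumed in [17], does not help either. Take $b=1$ and let $\zeta_t$ have a centered, compactly supported Lipschitz density. Condition on two values of $\vartheta_k$, and couple the backward orbits by using the same inverse branches. They differ by at most $2\pi m^{-k-j}$ at time $-j$. Summing the total variation distances over $j\ge0$ gives $\alpha(k)=O(m^{-k})$ for $w(\vartheta_t)+\zeta_t$. The exchange of signal and noise in Section 7.6 then applies.

3. **The logistic map.** Take $b=d=1$, $m=2$ and $w=\cos$. Then $X_t=\cos\vartheta_t$ is an orbit of $T(x)=2x^2-1$, which is the full logistic map in affine coordinates, and $\chi=\log2$. If $\gamma>\log2$, it is identifiable by Theorem 3.2. If $\gamma=\log2$ and $\sigma\ge\sigma_0$, the record $X_t+\zeta_t$ is itself a noise satisfying (A3), so it can also be explained by the zero signal. The strict inequality in Theorem 3.2 is therefore needed.

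4. **A faster chaotic source.** Suppose the noise is the process $\xi^\infty$ built from a toral map of rate $\lambda'>\lambda$. It satisfies (A3) with $\gamma=\lambda'$, so the slower system can be learned without modelling the faster one.

Table 1 summarizes the results under the conditions of Theorem 4.1.

| Bound on the mixing coefficients | Logarithm of the sample complexity |
|---|---|
| $\exp(-ck^a)$, with $\sigma$ large | $\infty$ |
| $\exp(-e^{\gamma k})$, with $\gamma\le\lambda$ | $\infty$ |
| $\exp(-e^{\gamma k})$, with $\gamma>\lambda$ | $\asymp(\log\sigma)^{\gamma/(\gamma-\lambda)}$ |

*Table 1: Learning and detection at a fixed accuracy.*

## 6 Conclusion and outlook

A deterministic system can be separated from unknown mixing noise when the noise forgets doubly exponentially fast, at a rate above the expansion rate of the system. Both this threshold and the resulting order of the log sample complexity in $\sigma$ are sharp. Three questions are left open.

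1. The dependence on $\varepsilon$ in (3.4) has not been optimized.
2. The estimator uses the parameters of the class, and we give no efficient way to compute it.
3. In a fixed dimension, the lower bound covers only a discrete set of values of $\lambda$.

## 7 Proofs of the main results

We use four standard facts.

- **(F1)** If two complex random variables are bounded by 1 and measurable with respect to $\sigma$-fields with strong mixing coefficient $\alpha$, their covariance has modulus at most $16\alpha$ [7, Section 17.2].
- **(F2)** An $M$-Lipschitz function on $[-1,1]^d$ is uniformly within $C_dM/N$ of a polynomial of total degree at most $N$ (Jackson's theorem, see [15]).
- **(F3)** For a polynomial of total degree at most $N\ge1$ in $l$ variables, the moduli of the coefficients sum to at most $C_l^N$ times its supremum on $[-1,1]^l$. This follows by expanding in products of Chebyshev polynomials.
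- **(F4)** If $G=\sum_jG_jt^j$ is holomorphic with $\operatorname{Re}G\le\beta$ on $|t|\le r$, then $|G_j|\le2(\beta-\operatorname{Re}G_0)r^{-j}$ for $j\ge1$ (Carathéodory's inequality, see [1]).

### 7.1 Proof of Lemma 3.1

On the circle $|t|=R$, the function $u=R-\log|\phi|$ is nonnegative, and its mean is at most $R$ by Jensen's formula. Also $\log|G|\le\log\beta-R+u$ on this circle. The function $\log|G|$ is subharmonic, and the Poisson kernel at a point $|t|\le R/2$ is at most 3. Hence $\log|G(t)|\le\log\beta-R+3R$. ∎

### 7.2 Proof of Proposition 3.1

All constants in this proof depend only on $d$ and $A$. Write $U=X_0$ and $V=(X_k,X_{k+1})$. A tilde refers to the second model.

**Step 1: cancelling the noise.** By independence, $\Theta=\Theta^X\Theta^\xi$, where the factors are the characteristic functions of $(U,V)$ and $(\xi_0,\xi_k,\xi_{k+1})$. On $\mathcal D$, both are within $\sqrt3/4$ of 1.

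For $x=(x',x'')\in\mathbb R^d\times\mathbb R^{2d}$, put
$$\rho[\Theta](x)=\frac{\Theta(x',x'')}{\Theta(x',0)\,\Theta(0,x'')}.$$
Then $\rho[\Theta]=\rho[\Theta^X]\rho[\Theta^\xi]$. By (F1) and (A3), $|\rho[\Theta^\xi]-1|\le C\eta$ in both models. By hypothesis, $|\rho[\Theta]-\rho[\tilde\Theta]|\le C\eta$. Therefore $|\rho[\Theta^X]-\rho[\tilde\Theta^X]|\le C\eta$ on $\mathcal D$.

Fix a unit vector $v\in\mathbb R^{2d}$ and let $Z=\langle v,V\rangle/2$, so that $|Z|\le1$. For $s\in\mathbb C^d$ and $t\in\mathbb C$, define the entire functions
$$\Phi(s,t)=\mathbb E\,e^{\langle s,U\rangle+tZ},\qquad\phi(t)=\Phi(0,t),$$
$$F(s,t)=\tilde\Phi(s,t)\,\Phi(s,0)\,\phi(t)-\Phi(s,t)\,\tilde\Phi(s,0)\,\tilde\phi(t).$$
With $\varrho=1/(4\sigma\sqrt{d+1})$, we have
$$|F(ix)|\le C\eta\ \text{ on }[-\varrho,\varrho]^{d+1},\qquad|F(z)|\le2e^{3|z|}\ \text{ on }\mathbb C^{d+1}.\tag{7.1}$$
Since the noise is centered, $\Theta(0,xv/2)=1+ix\,\mathbb EZ+O(\sigma^2x^2)$ for real $x$. Taking $x=\sqrt\eta/(2\sigma)$ gives
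$$|\mathbb EZ-\mathbb E\tilde Z|\le C\sigma\sqrt\eta.\tag{7.2}$$

**Step 2: using determinism.** Clip $\langle v,\tilde g\rangle/2$ to $[-1,1]$. By (F2), some polynomial $q$ of degree at most $CRM$ approximates the clipped function within $1/(8R)$ on $[-1,1]^d$. Define
$$f_t(u)=\sum_{0\le j\le20R}\frac{(-tq(u))^j}{j!}=\sum_\beta c_\beta(t)u^\beta.$$
Its degree in $u$ is at most $p=\lceil C_1R^2M\rceil$, where we take $C_1\ge(6e)^2$. For $|t|\le R$ and $u\in[-1,1]^d$ we have $|tq(u)|\le2R$. Hence $|f_t(u)|\le e^{2R}$ and $|f_t(u)-e^{-tq(u)}|\le2e^{-20R}$.

Let $a(t)=\mathbb E[f_t(\tilde U)e^{t\tilde Z}]$. Splitting according to the event in (3.3) gives
$$|a(t)-1|\le(e^{1/8}-1)+2e^{-19R}+e^{-4R}(e^{3R}+1)\le\tfrac12,\qquad|t|\le R.\tag{7.3}$$

For $G$ holomorphic near $\{s\in\mathbb C^d:|s|\le1/3\}$, put $\mathcal I_tG=\sum_\beta c_\beta(t)\,\partial^\beta G(0)$. Then $\mathcal I_t\tilde\Phi(\cdot,t)=a(t)$. By (F3) and Cauchy's estimates, for $|t|\le R$,
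$$|\mathcal I_tG|\le C^pe^{2R}\,p!\sup_{|s|\le1/3}|G|\le K\sup_{|s|\le1/3}|G|,\qquad K:=p^{C_2p}.\tag{7.4}$$

**Step 3: extrapolation.** Let $J\ge p$, and let $F_{<J}$ be the Taylor polynomial of $F$ of degree less than $J$. By (7.1) and Cauchy's estimates on complex lines, the homogeneous part of $F$ of degree $j$ is bounded by $2(3e|z|/j)^j$. Thus
$$|F(z)-F_{<J}(z)|\le4(3e|z|/J)^J,\qquad|z|\le2R.$$
In particular, the polynomial $x\mapsto F_{<J}(i\varrho x)$ is bounded by $C\eta+(C\varrho/J)^J$ on $[-1,1]^{d+1}$. By (F3), on $|z|\le2R$ the modulus of $F_{<J}$ is at most $(CR/\varrho)^J$ times this bound. Hence
$$|F(z)|\le\eta\,(CR\sigma)^J+(CR/J)^J,\qquad|z|\le2R.$$
Take $J=\lceil C_3p\rceil$. Since $R\le\sqrt p$, for large $C_3$ the second term is at most $p^{-J/2}\le\frac12K^{-2}e^{-10R}$. By (3.2), $\log(1/\eta)\ge cC_0\,p\log(p\sigma)$ for a constant $c>0$. So for large $C_0$, using also (7.2),
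$$|F(s,t)|\le K^{-2}e^{-10R}\ \text{ for }|s|\le\tfrac13,\ |t|\le R,\qquad|\mathbb EZ-\mathbb E\tilde Z|\le e^{-10R}.\tag{7.5}$$

**Step 4: a quotient without zeros.** For $|s|\le1/3$ we have $|\Phi(s,0)-1|\le e^{1/3}-1<0.4$. So $\Psi(s,t)=\Phi(s,t)\tilde\Phi(s,0)/\Phi(s,0)$ is holomorphic there, and it is bounded by $4e^R$ for $|t|\le R$. Dividing (7.5) by $\Phi(s,0)$ gives
$$|\tilde\Phi(s,t)\phi(t)-\Psi(s,t)\tilde\phi(t)|\le2K^{-2}e^{-10R}.$$
Apply $\mathcal I_t$ and divide by $a(t)$. By (7.3) and (7.4), the function $H(t)=\mathcal I_t\Psi(\cdot,t)/a(t)$ is holomorphic near $|t|\le R$, and on this disc
$$|H|\le8Ke^R,\qquad|\phi-H\tilde\phi|\le4K^{-1}e^{-10R}.\tag{7.6}$$
Exchanging the two models gives a function $\tilde H$ with the symmetric bounds. Therefore
$$|\phi\,(1-H\tilde H)|=|(\phi-H\tilde\phi)+H(\tilde\phi-\tilde H\phi)|\le36e^{-9R}.$$
By Lemma 3.1, $|1-H\tilde H|\le36e^{-7R}<1$ on $|t|\le R/2$. So $H$ has no zero there. Since $|H\tilde\phi|\le2e^R$ by (7.6), the same lemma gives $|H|\le2e^{3R}$ on $|t|\le R/2$.

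**Step 5: the quotient is close to 1.** Let $\delta=4e^{-10R}$. Evaluating (7.6) at 0 gives $|H(0)-1|\le\delta$. Cauchy's estimate for the derivative of $\phi-H\tilde\phi$ gives
$$|\mathbb EZ-H'(0)-H(0)\,\mathbb E\tilde Z|\le\delta/R,$$
so $|H'(0)|\le2\delta$ by (7.5).

Write $\log H=\sum_jG_jt^j$ on $|t|\le R/2$, with the principal value at 0. Then $|G_0|\le2\delta$, $|G_1|\le4\delta$ and $\operatorname{Re}\log H\le4R$. By (F4), $|G_j|\le10R(2/R)^j$. For real $x$ with $|x|\le\sqrt R\le R/4$, it follows that
$$|\log H(ix)|\le6\delta R+80x^2/R.$$
Together with (7.6) and $|\tilde\phi(ix)|\le1$, this yields $|\phi(ix)-\tilde\phi(ix)|\le C(1+x^2)/R$. For $|x|>\sqrt R$ this bound is trivial. As $v$ was arbitrary,
$$\big|\mathbb Ee^{i\langle x,V\rangle}-\mathbb Ee^{i\langle x,\tilde V\rangle}\big|\le C(1+|x|^2)/R,\qquad x\in\mathbb R^{2d}.$$

Let $h$ be 1-Lipschitz on $\mathbb R^{2d}$ with $h(0)=0$. Multiply it by a fixed smooth cutoff equal to 1 on the ball of radius 2. The product is $C$-Lipschitz, and its Fourier transform is bounded by $C$. Convolving it with a Gaussian of width $\omega\le1$ and using Fourier inversion gives
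$$|\mathbb Eh(V)-\mathbb Eh(\tilde V)|\le C\omega+C\omega^{-2d-2}/R.$$
Take $\omega=R^{-1/(2d+3)}$. By stationarity, $V$ has the law of $(X_0,X_1)$, and the result follows after enlarging $C_0$. ∎

### 7.3 Proof of Theorem 3.1

Constants now depend on $d,A,\lambda,\gamma$. Let $R\ge16$ be the least number with $C_0R^{-1/(2d+3)}\le\varepsilon/(5Ae^\lambda)$. For a constant $B\ge e$, set
$$N_*=R^3\log\sigma,\qquad k=\Big\lceil\frac{\log(BN_*)}{\gamma-\lambda}\Big\rceil,\qquad M=2Ae^{\lambda(k+1)}.\tag{7.7}$$
By (A1) and Kirszbraun's theorem, every model of $\mathcal M$ satisfies (3.3). Moreover,
$$R^2M\log(RM\sigma)\le CR^2e^{\lambda k}(\log R+k+\log\sigma)\le C(\log B)N_*e^{\lambda k}\le C\,\frac{\log B}B\,e^{\gamma k},$$
with $C$ independent of $B$. Fix $B$ so large that (3.2) holds. Then
$$e^{\gamma k}\le C\big(\varepsilon^{-(6d+9)}\log\sigma\big)^{\gamma/(\gamma-\lambda)}.\tag{7.8}$$

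Fix $x\in\mathcal G$. Write the $t$-th summand of $\widehat\Theta(x)$ as $a_tb_t$, where $a_t$ is the factor from the signal and $b_t$ the factor from the noise. Then
$$\widehat\Theta(x)-\Theta(x)=\frac1{n'}\sum_ta_t(b_t-\mathbb Eb_0)+\frac{\mathbb Eb_0}{n'}\sum_t(a_t-\mathbb Ea_0).$$
Conditionally on the signal, (F1) bounds the second moment of the first term by $C(k+\sum_j\alpha(j))/n'$. Since $a_t$ is a $CM$-Lipschitz function of $X_t$, (A2) bounds that of the second term by $CM^2/n'$. Chebyshev's inequality and a union bound give
$$\mathbb P\Big(\max_{\mathcal G}|\widehat\Theta-\Theta|>\eta/8\Big)\le C\eta^{-3d-2}(k+M^2)/n'.$$
By (7.8), this is at most $n^{-1/2}\le1/4$ when the constant in (3.4) is large enough.

On the complementary event, some model of the sequence satisfies (3.1). Both $\Theta$ and $\tilde\Theta$ are $3\sigma$-Lipschitz, so $\sup_{\mathcal D}|\Theta-\tilde\Theta|\le3\eta/8+\eta/2\le\eta$. By Proposition 3.1, the true and fitted laws of $(X_0,X_1)$ are within $\varepsilon/(5Ae^\lambda)$ in $\mathcal W_1$. This gives the bound on $\mathcal W_1(\widehat\mu,\mu)$.

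The function $(x,y)\mapsto|y-\widehat T(x)|$ is $2Ae^\lambda$-Lipschitz. Its mean is 0 under the fitted law and $\|\widehat T-T\|_{1,\mu}$ under the true law. This gives the bound on $\widehat T$.

Finally, $|D(\widehat\mu)-D(\mu)|\le2\mathcal W_1(\widehat\mu,\mu)<\varepsilon/2$. So the test that rejects when $D(\widehat\mu)\ge\varepsilon/2$ is correct on the same event. ∎

### 7.4 Proof of Theorem 3.2

Take two such models with the same law of $(Y_t)$. Choose $\lambda\in(0,\gamma)$ larger than both Lyapunov exponents. We verify (3.3) for the first model; the second is treated in the same way.

Let $\Lambda$ be the support of $\mu$, and let $L\ge1$ be a Lipschitz constant of $T$ on $\mathbb B$. By bounded convergence, there is $N$ such that $u=\log(1+\|DT^N\|)\ge0$ satisfies $\int u\,d\mu<N\lambda$. By uniform continuity of $DT^N$, there is $r_0>0$ such that
$$|T^Nx-T^Ny|\le e^{u(x)}|x-y|\qquad\text{for }x,y\in\Lambda,\ |x-y|\le r_0.$$
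Let $\Lambda_k=\{x\in\Lambda:\sum_{0\le t<k}u(T^tx)\le kN\lambda\}$. The ergodic theorem gives $\mu(\Lambda_k)\to1$.

For $x\in\Lambda_k$, some residue class of times modulo $N$ contributes at most $k\lambda$ to this sum. Let $y\in\Lambda$ satisfy $|x-y|\le r_0L^{-N}e^{-\lambda k}$. By induction along that residue class, the two orbits are within $L^Ne^{\lambda k}|x-y|\le r_0$ at each of its times up to $k$. Hence $|T^kx-T^ky|\le L^{2N}e^{\lambda k}|x-y|$. For all other $y\in\Lambda$, use $|T^kx-T^ky|\le2$.

It follows that $(T^k,T^{k+1})$ is $M$-Lipschitz on $\Lambda_k$ with $M=Ce^{\lambda k}$, where $C$ does not depend on $k$. Extend it by Kirszbraun's theorem. For any fixed $R$, both (3.2) and (3.3) hold for large $k$. Apply Proposition 3.1 and let $R\to\infty$. The two laws of $(X_0,X_1)$ coincide. So $\mu=\tilde\mu$, and $T=\tilde T$ on $\Lambda$ by continuity.

The two signals therefore have the same law. Their finite-dimensional characteristic functions are analytic, hence nonzero on dense sets. Dividing by them identifies the law of the noise. ∎

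### 7.5 Proof of Proposition 4.1

We write the densities of $w(\vartheta_t)+\zeta_t$ as products of operators, as in observable operator models [8], and truncate the transfer operator in frequency. The truncated operator is not positive, so positivity of the resulting densities has to be proved. For this we use an invariant set of filters, in the spirit of cone arguments for filter stability [9].

**Step 1: a function algebra.** For $j\in\mathbb Z^b$, put $|j|_*=\sum_{i=1}^be^{\lambda(i-1)}|j_i|$. The transpose of $S$ is $S^\top j=(mj_b,j_1,\dots,j_{b-1})$. Hence
$$|S^\top j|_*=e^\lambda|j|_*,\qquad|j|_*\ge1\ \text{ for }j\ne0.$$
Let $r=\sigma^{1/(2m)}$. For a real function $g$ on $\mathbb T^b$ with Fourier coefficients $\hat g(j)$, set $\|g\|=\sum_j|\hat g(j)|\,r^{|j|_*}$. This is a Banach algebra norm that dominates the supremum norm. Integrals over $\mathbb T^b$ use the uniform probability measure.

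For $y\in\mathbb R^d$, define the function on $\mathbb T^b$
$$\ell_y=\frac{f(y-w)}{f(y)}=\prod_{l=1}^d\Big(\cosh\frac{w_l}\tau-\tanh\frac{y_l}\tau\,\sinh\frac{w_l}\tau\Big)^{-1}.$$
We have $\|w_l/\tau\|\le r^m/\tau=2\sqrt{d/\sigma}$. Each bracket is therefore within $\exp(2\sqrt{d/\sigma})-1$ of 1 in norm, uniformly in $y$. Choose $\sigma_0\ge2$ so that, for $\sigma\ge\sigma_0$,
$$\sup_y\|\ell_y-1\|\le1/8\qquad\text{and}\qquad\sigma^{c_0}\ge8.$$

Define the operator $\mathcal L_P$ by $\widehat{\mathcal L_Pg}(j)=\hat g(S^\top j)\,\mathbf 1\{|j|_*<P\}$. It preserves real functions, constants and integrals. The operator $\mathcal L_\infty$ sends the density of $\vartheta$ to that of $S\vartheta$. If $\int g=0$, comparing the weights of $j$ and $(S^\top)^kj$ gives
$$\|\mathcal L_P^kg\|\le r^{1-e^{\lambda k}}\|g\|\le\sigma^{-2c_0e^{\lambda k}}\|g\|,\qquad\mathcal L_P^kg=0\ \text{ if }e^{\lambda(k-1)}\ge P,\tag{7.9}$$
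$$\|(\mathcal L_\infty-\mathcal L_P)g\|\le r^{-(e^\lambda-1)P}\|g\|\le\sigma^{-2c_0P}\|g\|.\tag{7.10}$$

**Step 2: positivity.** Let $\mathcal K=\{h:\int h=1,\ \|h-1\|\le1/8\}$. For $h\in\mathcal K$ we have $\|\ell_yh-1\|\le17/64$. So $\int\ell_yh\ge47/64$, and $h^y:=\ell_yh/\int\ell_yh$ satisfies $\|h^y-1\|\le1$. By (7.9), $\mathcal L_Ph^y\in\mathcal K$ for every $P$.

For $y_1,\dots,y_n\in\mathbb R^d$, define the linear functional
$$Q_{y_{1:n}}(h)=\prod_{t=1}^nf(y_t)\int\ell_{y_n}\mathcal L_P\big(\ell_{y_{n-1}}\cdots\mathcal L_P(\ell_{y_1}h)\cdots\big).$$
For $h\in\mathcal K$ it satisfies
$$Q_{y_{1:n}}(h)=f(y_1)\Big(\int\ell_{y_1}h\Big)\,Q_{y_{2:n}}(\mathcal L_Ph^{y_1}).\tag{7.11}$$
By induction, $Q_{y_{1:n}}$ is positive on $\mathcal K$. Applying this to $1\pm g/(8\|g\|)$ gives
$$|Q_{y_{1:n}}(g)|\le8\|g\|\,Q_{y_{1:n}}(1)\qquad\text{whenever }\textstyle\int g=0.\tag{7.12}$$

**Step 3: the process.** Since $\int f(y)\ell_y\,dy=1$, integrating out $y_t$ removes the factor $f(y_t)\ell_{y_t}$. The operator $\mathcal L_P$ preserves constants and integrals. So the functions $Q_{y_{1:n}}(1)$ are probability densities, consistent under deletion of the first or the last coordinate. They define a stationary process $\xi^P$.

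For $P=\infty$ these are the densities of $w(\vartheta_t)+\zeta_t$. For $n=1$ they do not involve $P$. This common marginal is centered, and its second moment is at most $1+d\pi^2\tau^2/4\le\sigma^2$. This proves property 1.

**Step 4: mixing.** Condition on a finite past ending with $\xi_0^P=y_0$. By (7.11), the conditional density of a block starting at time $k$ is $Q(\mathcal L_P^kh^{y_0})$ for some $h\in\mathcal K$ that depends on the earlier values. The unconditional density is $Q(1)$. By (7.9) and (7.12), their ratio is within $8\sigma^{-2c_0e^{\lambda k}}\le\sigma^{-c_0e^{\lambda k}}$ of 1, and it equals 1 if $e^{\lambda(k-1)}\ge P$. These bounds do not depend on the lengths of the blocks, so they extend to the whole past and future. This proves property 2.

**Step 5: total variation.** For $0\le t\le n-1$, consider the density that uses $\mathcal L_\infty$ in the first $t$ transitions and $\mathcal L_P$ in the others. Steps 2 and 3 show that it is a probability density. The densities numbered $t-1$ and $t$ give the same law to $y_{1:t}$. Their conditional densities for the remaining coordinates are $Q(\mathcal L_Ph^{y_t})$ and $Q(\mathcal L_\infty h^{y_t})$, with the same $h\in\mathcal K$. By (7.10) and (7.12), these differ by at most $8\sigma^{-2c_0P}\le\sigma^{-c_0P}$ in $L^1$. Summing over $t$ proves property 3. ∎

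### 7.6 Proof of Theorem 4.1

**Two signals.** Identify $\mathbb C^b$ with a subspace of $\mathbb R^d$, and put
$$w^+(\vartheta)=b^{-1/2}(e^{i\vartheta^1},\dots,e^{i\vartheta^b}),\qquad w^-=e^{i\pi/(m-1)}w^+.$$
Both processes $X_t^\pm=w^\pm(\vartheta_t)$ have as marginal the uniform measure $\mu$ on $\Lambda=\{b^{-1/2}z:|z_1|=\dots=|z_b|=1\}$. In the coordinates $z$, they are orbits of
$$T^\pm(z_1,\dots,z_b)=(z_2,\dots,z_b,\pm z_1^m).$$
At every point of $\Lambda$, the two images are at distance $2b^{-1/2}$.

The $k$-th iterates are $m^{\lceil k/b\rceil}$-Lipschitz, so (A1) holds. To check (A2), let $a=\lfloor k/b\rfloor$. Given $\vartheta_k$, the variable $\vartheta_0$ is uniform on a coset of $\ker S^k$. This kernel contains $(2\pi m^{-a}\mathbb Z)^b$, because $S^b$ is multiplication by $m$. So any two cosets differ by a translation whose coordinates are at most $\pi m^{-a}$ in modulus. For 1-Lipschitz $g$, this gives $|\operatorname{Cov}(g(X_0^\pm),g(X_k^\pm))|\le2\pi m^{-a}$. Summing over all lags gives (A2) with constant $8\pi b$.

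**Two noises.** Recall that $c_0\log\sigma\ge1$. If $\gamma\le\lambda$, take $P=\infty$. Otherwise take
$$P=e^{\lambda k_*},\qquad k_*=\Big\lfloor\frac{\log(c_0\log\sigma)}{\gamma-\lambda}\Big\rfloor.$$
Let $\xi^{P,\pm}$ be the processes of Proposition 4.1 for $w^\pm$. We have $\sigma^{-c_0e^{\lambda k}}\le\exp(-e^{\gamma k})$ for all $k$ in the first case, and for $k\le k_*$ in the second. In the second case, $\psi(k)=0$ for $k>k_*$. So both processes satisfy (A3) when drawn independently of the signal.

Let $\Delta=n\sigma^{-c_0P}$. Then $\Delta=0$ in the first case, and in the second
$$\Delta\le n\exp\big\{-e^{-\lambda}(c_0\log\sigma)^{\gamma/(\gamma-\lambda)}\big\}.$$

**Learning.** Compare the model with signal $X^+$ and noise $\xi^{P,-}$ to the model with signal $X^-$ and noise $\xi^{P,+}$. The two noises have the same marginal law. By Proposition 4.1, each law of $(Y_t)_{t=1}^n$ is within $\Delta$ of the law of
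$$\big(w^+(\vartheta_t)+w^-(\vartheta_t')+\zeta_t\big)_{t=1}^n,$$
where $\vartheta'$ is an independent copy of $\vartheta$. The two laws are thus within $2\Delta$ of each other. Since $\varepsilon<b^{-1/2}$, the events $\|\widehat T-T^+\|_{1,\mu}\le\varepsilon$ and $\|\widehat T-T^-\|_{1,\mu}\le\varepsilon$ are disjoint. Success with probability $3/4$ in both models forces $2\Delta\ge1/2$.

**Detection.** Compare the zero signal with noise $\xi^{P,+}$ to the signal $X^+$ with noise $\zeta$. Both models belong to $\mathcal M$. They have $D(\mu)=0$ and $D(\mu)=1$ respectively, and their laws are within $\Delta$. A test with both errors at most $1/4$ forces $\Delta\ge1/2$.

In each problem $\Delta\ge1/4$ is necessary, which proves both parts of the theorem. ∎

## References

[1] R. P. Boas. *Entire Functions*. Academic Press, 1954.

[2] M. Cencini, M. Falcioni, E. Olbrich, H. Kantz and A. Vulpiani. Chaos or noise: difficulties of a distinction. *Phys. Rev. E* 62, 2000.

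[3] P. Doukhan. *Mixing: Properties and Examples*. Springer, 1994.

[4] É. Gassiat, S. Le Corff and L. Lehéricy. Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. *J. Mach. Learn. Res.* 21, 2020.

[5] É. Gassiat, S. Le Corff and L. Lehéricy. Deconvolution with unknown noise distribution is possible for multivariate signals. *Ann. Statist.* 50, 2022.

[6] H. Hang and I. Steinwart. A Bernstein-type inequality for some mixing processes and dynamical systems with an application to learning. *Ann. Statist.* 45, 2017.

[7] I. A. Ibragimov and Yu. V. Linnik. *Independent and Stationary Sequences of Random Variables*. Wolters-Noordhoff, 1971.

[8] H. Jaeger. Observable operator models for discrete stochastic time series. *Neural Comput.* 12, 2000.

[9] R. Atar and O. Zeitouni. Exponential stability for nonlinear filtering. *Ann. Inst. H. Poincaré Probab. Statist.* 33, 1997.

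[10] S. P. Lalley. Beneath the noise, chaos. *Ann. Statist.* 27, 1999.

[11] S. P. Lalley and A. B. Nobel. Denoising deterministic time series. arXiv:nlin/0604052, 2006.

[12] V. Maume-Deschamps. Exponential inequalities and functional estimations for weak dependent data; applications to dynamical systems. arXiv:math/0604214, 2006.

[13] K. McGoff, S. Mukherjee, A. Nobel and N. Pillai. Consistency of maximum likelihood estimation for some dynamical systems. *Ann. Statist.* 43, 2015.

[14] K. McGoff, S. Mukherjee and N. Pillai. Statistical inference for dynamical systems: a review. *Stat. Surv.* 9, 2015.

[15] D. J. Newman and H. S. Shapiro. Jackson's theorem in higher dimensions. In *On Approximation Theory*, Birkhäuser, 1964.

[16] A. B. Nobel. Consistent estimation of a dynamical map. In *Nonlinear Dynamics and Statistics*, Birkhäuser, 2001.

[17] I. Steinwart and M. Anghel. Consistency of support vector machines for forecasting the evolution of an unknown ergodic dynamical system from observations with unknown noise. *Ann. Statist.* 37, 2009.

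[18] J. Theiler, S. Eubank, A. Longtin, B. Galdrikian and J. D. Farmer. Testing for nonlinearity in time series: the method of surrogate data. *Physica D* 58, 1992.

[19] M. Wieck-Sosa and C. R. Shalizi. Dynamic models with $p$ parameters are identified by $2p+1$ random features. arXiv:2607.16035, 2026.
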